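\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem*{remark}{Remark}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}

\title{Neural Quadratic Forms:\\ A Proof by Deleting One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near zero weights, very different neural modules reduce to the same quadratic form $\Tr[WW^\top A(x)]$. Ziyin, Xu, Poggio and Chuang proved this for every smooth module whose neurons are interchangeable and have zero gradient whenever their own weights vanish. Their proof expands in all the weights at once and determines the Hessian block by block. We give a shorter proof from Taylor's formula in one real variable. Deleting a neuron $w$ subtracts $w^\top A(x)w$ from the output up to a cubic error, and deleting the neurons in turn gives the theorem. Cross terms between neurons never arise, so they do not have to be eliminated. The argument gives an explicit remainder bound, and it extends to some rectified modules that have no Hessian at the origin.
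\end{abstract}

\section{Introduction}

Perceptrons, convolutions and attention layers look very different, yet their smooth, bias-free versions share a normal form at small weights. Ziyin, Xu, Poggio and Chuang \cite[Theorem~1]{nqf} showed that permutation symmetry of the components $w_1,\dots,w_d$ of a module, together with a condition on the gradient, forces the output to be a constant plus $\sum_i w_i^\top A(x)w_i$, up to third order. They call this the neural quadratic form (NQF), and they build on it a theory of sudden learning and scaling laws.

There are two familiar ways to compute the energy of a system of identical particles. One can list the one-body and pair terms and evaluate each kind. Or one can take the particles out one at a time and add up the removal energies. The proof in \cite{nqf}, which is the only earlier proof we know of, is of the first kind. It writes the full second-order Taylor polynomial and then makes three arguments: the linear terms vanish, the pair terms vanish, and the remaining terms have a common coefficient.

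We take the second route, which needs one estimate:
\begin{equation}\label{eq:intro}
f_x(w_1,w_2,\dots,w_d)-f_x(0,w_2,\dots,w_d)=w_1^\top A(x)w_1+O\big(\|W\|\,\|w_1\|^2\big).
\end{equation}
This is Taylor's formula for $t\mapsto f_x(tw_1,w_2,\dots,w_d)$, whose linear term is zero by hypothesis. By symmetry the estimate holds for every neuron, and using it $d$ times takes $W$ to the origin. Changing one argument at a time is a classical device, familiar from Lindeberg's method \cite{lindeberg,chatterjee}. Our contribution is to notice that it places each expansion at a point where the gradient condition applies exactly as stated.

Section~\ref{sec:nqf} states the theorem and compares the two proofs. Section~\ref{sec:other} applies the argument under other smoothness assumptions, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:discussion} describes the limits of the simplification. The complete proof of the theorem is in Appendix~\ref{app:main} and depends on none of the extensions.

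\section{Neural Quadratic Forms}\label{sec:nqf}

\paragraph{Notation.} For a fixed input $x$, a module is a function $f_x:\mathbb{R}^{p\times d}\to\mathbb{R}$ of $W=(w_1,\dots,w_d)$. The columns $w_i\in\mathbb{R}^p$ are its neurons, and to \emph{delete} a neuron is to set it to zero. We write $\|W\|^2=\sum_i\|w_i\|^2$, and $\|\cdot\|_{\rm op}$ for the operator norm. All $O(\cdot)$ estimates are taken near the origin with $f_x$ fixed.

The two structural hypotheses are those of \cite{nqf}.

\begin{definition}[Permutation symmetry]
A module is $S_d$-symmetric if reordering the columns of $W$ does not change $f_x(W)$.
\end{definition}

\begin{property}[Zero gradient at zero, ZGZ]
For each $i$, we have $\nabla_{w_i}f_x(W)=0$ at every $W$ with $w_i=0$.
\end{property}

\begin{theorem}[Neural Quadratic Forms \cite{nqf}]\label{theo:main}
Suppose that $f_x$ is of class $C^3$, is $S_d$-symmetric and satisfies ZGZ. Then there is a symmetric $p\times p$ matrix $A(x)$, independent of $W$, such that
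\begin{equation}\label{eq:nqf}
f_x(W)=f_x(0)+\sum_{i=1}^d\Tr[w_iw_i^\top A(x)]+O(\|W\|^3).
\end{equation}
In particular, for every $W$,
\begin{equation}\label{eq:limit}
\lim_{\phi\to\infty}\phi\big(f_x(\phi^{-1/2}W)-f_x(0)\big)=\sum_{i=1}^d\Tr[w_iw_i^\top A(x)].
\end{equation}
\end{theorem}

\begin{remark}
The proof bounds the remainder by $L\|W\|^3$ on the unit ball, where $L$ is a Lipschitz constant there for the single $p\times p$ block $\frac12\nabla^2_{w_1}f_x$. Summing over the neurons costs no factor of $d$. For vector-valued modules, apply the theorem to each output coordinate.
\end{remark}

The only expansion used in the proof is Lagrange's form of Taylor's theorem \cite[Theorem~5.15]{rudin}: for a real function $\gamma\in C^2[0,1]$,
\begin{equation}\label{eq:taylor}
\gamma(1)-\gamma(0)=\gamma'(0)+\tfrac12\gamma''(\theta)\qquad\text{for some }\theta\in(0,1).
\end{equation}
Table~\ref{tab:compare} shows what is saved. ZGZ is a statement about the whole subspace $\{w_i=0\}$. An expansion centered at the origin sees only derivatives at one point, so the hypothesis must first be differentiated along that subspace. We center each expansion on the subspace, with the other neurons left where they are.

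\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{theo:main}.}\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\hline\hline
 & \textbf{Proof in \cite{nqf}} & \textbf{Appendix~\ref{app:main}}\\
\hline
Taylor's formula & in $pd$ variables & in one variable, then summed\\
Hessian blocks examined & all $d^2$ & one\\
Cross terms & introduced, then shown to vanish & never introduced\\
ZGZ & evaluated and differentiated & evaluated\\
Symmetry applied to & second derivatives & values of $f_x$\\
\hline\hline
\end{tabular}
\end{table}

\section{NQF under Different Smoothness Assumptions}\label{sec:other}

The proof looks at a module only along segments on which one neuron shrinks to zero. Smoothness along those segments is therefore enough.

\begin{proposition}\label{prop:segments}
Let $f_x$ be $S_d$-symmetric, let $q:\mathbb{R}^p\to\mathbb{R}$, and let $r,\delta\ge0$. Suppose that, whenever $\|W\|\le r$, the function $\gamma(t)=f_x(tw_1,w_2,\dots,w_d)$ lies in $C^2[0,1]$ and satisfies
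\begin{equation}
\gamma'(0)=0,\qquad \big|\tfrac12\gamma''(t)-q(w_1)\big|\le\delta\|w_1\|^2\quad(0\le t\le1),
\end{equation}
with one-sided derivatives at the endpoints. Then, for $\|W\|\le r$,
\begin{equation}
\Big|f_x(W)-f_x(0)-\sum_{i=1}^d q(w_i)\Big|\le\delta\|W\|^2.
\end{equation}
\end{proposition}

\paragraph{Rectified Units.} For $w=(u,v)$ put $h(w)=v\max(u^\top x,0)$, and let $f_x(W)=\Psi\big(\sum_i h(w_i)\big)$ with $\Psi\in C^2(\mathbb{R})$. Then $\gamma(t)=\Psi(s)$ with $s=t^2h(w_1)+\sum_{j>1}h(w_j)$, so $\gamma'(0)=0$. Since $|h(w)|\le\|x\|\|w\|^2$, we have $s=O(r^2)$ and
\begin{equation}
\tfrac12\gamma''(t)=\Psi'(s)h(w_1)+2t^2\Psi''(s)h(w_1)^2=\Psi'(0)h(w_1)+O(r^2\|w_1\|^2).
\end{equation}
Proposition~\ref{prop:segments} thus applies with $q=\Psi'(0)h$ and $\delta=O(r^2)$. If $x\ne0$ and $\Psi'(0)\ne0$, this degree-two leading term is not even in $w$, so $f_x$ has no second-order Taylor polynomial at the origin. The same leading term can be found by expanding $\Psi$. The point of the example is that the deletion argument still works when there is no Hessian to analyze.

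\paragraph{Sign Symmetry.} The improved remainder noted in the remark after \cite[Theorem~1]{nqf} also follows.

\begin{corollary}\label{cor:even}
If $f_x$ is of class $C^4$, is $S_d$-symmetric and is even in each neuron, then Eq.~\eqref{eq:nqf} holds with remainder $O(\|W\|^4)$.
\end{corollary}

Here $C^3$ would not suffice, as $f_x(W)=\sum_i\|w_i\|^{7/2}$ shows.

\section{Related Works}\label{sec:related}

\paragraph{Expansions at small weights.} Theorem~\ref{theo:main}, its hypotheses, the formula for $A(x)$, and the variants with sign symmetry, with vector outputs and without ZGZ are due to \cite{nqf}. Zhang, Saxe and Latham \cite{zhang} treat several architectures as sums of units and describe early training through the lowest nonvanishing Taylor term of the activation. Kumar and Haupt \cite{kumar} study gradient flow near small initialization for two-homogeneous networks, a class that contains the leading term of our rectified example.

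\paragraph{One argument at a time.} Telescoping over coordinates is the textbook way to show that continuous partial derivatives imply differentiability \cite[Theorem~9.21]{rudin}. Combined with Taylor's formula, it is the basis of Lindeberg's proof of the central limit theorem \cite{lindeberg}. The closest argument to ours is Chatterjee's proof of \cite[Theorem~1.1]{chatterjee}, which also expands each increment about the point where the active coordinate is zero. There the low-order terms are controlled by comparing moments. Here ZGZ removes the linear term, and the quadratic term is the answer. The effect of deleting weights is also estimated to second order in pruning \cite{obd}, where neglecting cross terms is an assumption.

\section{Discussion}\label{sec:discussion}

The NQF is the sum of the costs of deleting the neurons. Each hypothesis has one role: ZGZ makes the cost quadratic in the deleted neuron, smoothness makes it independent of the other neurons to leading order, and symmetry makes it the same function for all of them.

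\paragraph{Limitations.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{Size of the gain.} The original proof is already short and elementary. Ours removes the multivariable expansion and the analysis of Hessian blocks, at the price of a telescoping sum.
\item \textbf{The role of ZGZ.} Without ZGZ, pair terms can be present and must be computed. Appendix~\ref{app:nozgz} recovers that variant by deletion, but we claim no simplification there.
\item \textbf{Locality.} The constant $L$ depends on the module and the input. Like the original theorem, the bound says nothing about training once the weights have become large.
\end{enumerate}

\appendix

\section{Theory}

We suppress the input $x$ and use $\Tr[ww^\top A]=w^\top Aw$.

\subsection{Proof of Theorem~\ref{theo:main}}\label{app:main}

Put $H=\frac12\nabla_{w_1}^2f$ and $A=H(0)$, a symmetric matrix. Since $H$ is $C^1$, there is an $L$ with $\|H(V)-A\|_{\rm op}\le L\|V\|$ for $\|V\|\le1$.

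Let $\|W\|\le1$. By ZGZ, $\gamma(t)=f(tw_1,w_2,\dots,w_d)$ has $\gamma'(0)=0$, so Eq.~\eqref{eq:taylor} reads
\begin{equation}\label{eq:delete}
f(W)-f(0,w_2,\dots,w_d)=w_1^\top H(\theta w_1,w_2,\dots,w_d)\,w_1.
\end{equation}
Thus deleting $w_1$ subtracts $w_1^\top Aw_1$ from $f$, with an error of at most $L\|W\|\|w_1\|^2$. Swapping two neurons changes neither $f$ nor the norm, so the same holds for every $w_i$.

Now delete $w_1,\dots,w_d$ in turn. The norm never increases, so adding the $d$ steps gives
\begin{equation}
\Big|f(W)-f(0)-\sum_{i=1}^d w_i^\top Aw_i\Big|\le L\|W\|\sum_{i=1}^d\|w_i\|^2=L\|W\|^3.
\end{equation}
This is Eq.~\eqref{eq:nqf}. Applying it at $\phi^{-1/2}W$ and multiplying by $\phi$ gives Eq.~\eqref{eq:limit}. \qed

\subsection{Proof of Proposition~\ref{prop:segments}}

By Eq.~\eqref{eq:taylor} and symmetry, deleting a neuron $w_i$ from any point of the ball $\|W\|\le r$ subtracts $q(w_i)$ from $f$, with an error of at most $\delta\|w_i\|^2$. The new point is still in the ball. Delete the neurons in turn and add the errors. \qed

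\subsection{Proof of Corollary~\ref{cor:even}}

A differentiable even function has zero gradient at zero, so ZGZ holds. The block $H=\frac12\nabla_{w_1}^2f$ is $C^2$ and satisfies $H(-V)=H(V)$, whence $H(V)=A+O(\|V\|^2)$. Apply Proposition~\ref{prop:segments} with $q(w)=w^\top Aw$, $r=\|W\|$ and $\delta=O(r^2)$. \qed

\section{Additional Theory}

\subsection{Modules without ZGZ}\label{app:nozgz}

\begin{proposition}[{\cite[Appendix~B.1]{nqf}}]
If $f$ is of class $C^3$ and $S_d$-symmetric, then there are $g\in\mathbb{R}^p$ and symmetric matrices $A,B$ such that
\begin{equation}
f(W)=f(0)+\sum_i g^\top w_i+\sum_i w_i^\top Aw_i+\sum_{i\ne j}w_i^\top Bw_j+O(\|W\|^3).
\end{equation}
\end{proposition}

\begin{proof}
The right side of Eq.~\eqref{eq:delete} gains the term $\gamma'(0)=w_1^\top G$, where $G=\nabla_{w_1}f(0,w_2,\dots,w_d)$. The map $G$ is $C^2$ and symmetric in $w_2,\dots,w_d$, so
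\begin{equation}
G=g+2B\sum_{j>1}w_j+O(\|W\|^2),\qquad 2B_{ab}=\frac{\partial^2f}{\partial w_{2,b}\,\partial w_{1,a}}(0),
\end{equation}
with $g=\nabla_{w_1}f(0)$, and with $B=0$ if $d=1$. Swapping the first two neurons and exchanging the order of differentiation shows that $B=B^\top$. When $w_i$ is deleted, the neurons before it are already zero, so the extra term at that step is $g^\top w_i+2\sum_{j>i}w_i^\top Bw_j+O(\|W\|^3)$. Summing over $i$ as in Appendix~\ref{app:main} gives the claim.
\end{proof}

\end{document}
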